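# Regret Lower Bounds for Adaptive Nonlinear Control Beyond Exponential Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the minimax regret of stochastic adaptive control with matched uncertainty depends on the stability of the nominal system. For systems with $p$ unknown parameters whose incremental gain is of polynomial order $q>1$, the minimax regret is $\widetilde\Theta(p^{1/(2q)}T^{1-1/(2q)})$ whenever $\log_2T\le p\le\sqrt T$. For exponentially incrementally stable systems with rate $\rho$ near one, the $\widetilde O(\sqrt{pT}/(1-\rho)^2)$ bound of Boffi, Tu and Slotine is tight in all three parameters. Under input-to-state stability alone, regret can be linear even if the system forgets its past exactly after $O(\log^2T)$ steps. The lower bounds hold for every causal controller. They come from one construction, in which the plant and the noise test whether the controller's estimate is correct while revealing almost nothing else about the parameter.

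## 1 Introduction

An adaptive controller for a system with matched uncertainty estimates an unknown term in the dynamics and cancels it through the input. Boffi, Tu and Slotine (2020) gave a finite-time analysis of this scheme in two steps. Online least-squares keeps the total squared cancellation error of order $p\log T$. Exponential incremental stability then converts this error into $\widetilde O(\sqrt T)$ regret. They asked whether the exponential rate can be relaxed, and whether input-to-state stability can replace incremental stability.

The second step treats every cancellation error as if it pushed the state in the worst direction, and there is reason to suspect that this is wasteful. The controller observes the full state, so it knows whatever the plant knows. A plant that reacts strongly to a wrong estimate ought to reveal how to correct it. Weak stability might therefore cost a good controller much less than the reduction predicts.

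We show that it does not, and present three sets of results. First, the bound of Boffi et al. has the optimal dependence on the contraction rate. Second, we find the minimax regret under non-exponential incremental stability, up to logarithmic factors. For the class of systems as stable as $\dot x=-x^3$, the exponent of $T$ is $5/6$. The online Newton controller attains these rates without knowing the stability class. Third, input-to-state stability gives no sublinear guarantee, even for systems with very short memory.

The main tool is an equality test that we embed in the dynamics. The plant reads a guess from the controller's inputs, and a wrong guess produces a small pulse of fixed sign. The test rules out that guess and says almost nothing about the other candidates. There are more candidates than timesteps, so the pulses persist.

## 2 Related Work

The closest work is Boffi et al. (2020), whose model we adopt. Karapetyan et al. (2024) prove finite regret for its noiseless version under excitation conditions, again assuming exponential incremental stability. Tu et al. (2022) introduced incremental gain stability to quantify non-exponential convergence in imitation learning. Our upper bound in that class is a direct combination of their trajectory comparison with the prediction bound of Boffi et al. The contribution here is the lower bounds. We know of no published lower bounds over all controllers in this model.

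Several works treat other nonlinear models. Kim and Lavaei (2024) weaken exponential stability when selecting from a finite pool of controllers. Wang et al. (2025) obtain polylogarithmic episodic regret under excitation. Li (2026) proves sharp rates for a specific nonlinear least-squares regulator. Lower bounds for linear-quadratic control (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022) rest on the cost of exciting the system, and they scale as $\sqrt T$.

Our equality test borrows from secure computation. Its base case is a form of oblivious polynomial evaluation (Naor and Pinkas, 1999), using only multiplication of a shared value by an input, as in Boyle et al. (2016). Its product step uses the masking identity of Beaver (1991), in a four-call recursion like those of Barrington (1989) and Ben-Or and Cleve (1992). The constraint particular to our setting is that one party is the noise, which cannot react to anything.

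## 3 Problem Statement

We consider the system
$$x_{t+1}=f(x_t,t)+B(x_t,t)\big(u_t-Y(x_t,t)\alpha\big)+w_t,\qquad x_0=0\in\mathbb R^n. \tag{3.1}$$
The *plant* $(f,B,Y)$ is known and Borel measurable, with $f(0,t)=0$, $\|B\|\le1$ and $\|Y\|\le1$. The *environment* is unknown. It consists of $\alpha\in\mathbb R^p$ with $\|\alpha\|\le1$ and the laws of independent, zero-mean noise vectors with $\|w_t\|\le1$. As in Boffi et al., these laws may vary with $t$.

A controller is any causal, possibly randomized rule for choosing $u_t$. It may know $T$. Let $x^a_t$ be its trajectory, and let $x^c_{t+1}=f(x^c_t,t)+w_t$ be that of the oracle which cancels the uncertainty. Define
$$\mathsf{Regret}(T):=\mathbb E\sum_{t=0}^{T-1}\big(\|x^a_t\|^2-\|x^c_t\|^2\big),\qquad \mathsf R^\star(T):=\inf_{\text{controller}}\ \sup_{\text{environment}}\mathsf{Regret}(T).$$
The minimax regret of a class of plants is the supremum of $\mathsf R^\star(T)$ over the class.

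### 3.1 Incremental Stability

The definitions below quantify over all pairs of trajectories
$$x_{t+1}=f(x_t,t)+w_t+d_t,\qquad x'_{t+1}=f(x'_t,t)+w_t,$$
with arbitrary initial conditions, arbitrary $d_t$, and $\|w_t\|\le1$. Write $\Delta_t:=x_t-x'_t$, $b_0:=\|\Delta_0\|$ and $b_{t+1}:=\|d_t\|$.

**Definition 3.1** (cf. Boffi et al., Assumption 5.5). The plant is *$(\rho,\gamma)$-exponentially incrementally input-to-state stable* (E-$\delta$ISS) if $\|\Delta_t\|\le\gamma\sum_{k=0}^t\rho^{t-k}b_k$ for all $t$.

**Definition 3.2** (cf. Tu et al., 2022). A *modulus* is a convex function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $0<\omega(r)\le r$ for $r>0$. The plant is *$(\omega,\gamma)$-incrementally gain stable* (IGS) if for all $t$,
$$\sum_{k=0}^t\omega(\|\Delta_k\|)\le\gamma\sum_{k=0}^tb_k.$$

E-$\delta$ISS implies IGS with $\omega(r)=(1-\rho)r$. The polynomial classes of Tu et al. correspond, up to constants, to
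$$\omega_q(r):=\int_0^r\min\{1,y\}^{q-1}\,dy,\qquad q>1.$$
For example, $f(x)=x-\frac12\operatorname{sign}(x)\,\omega_q(|x|)$ satisfies $|f(x)-f(x')|\le|x-x'|-2^{-q}\omega_q(|x-x'|)$, so it is $(\omega_q,2^q)$-IGS.

We say that the plant has *memory* $M$ if $\Delta_t=0$ whenever $b_k=0$ for all $t-M<k\le t$. It has *state bound* $B_x$ if every trajectory of $x_{t+1}=f(x_t,t)+d_t$ with $x_0=0$ and $\|d_t\|\le3$ satisfies $\|x_t\|\le B_x$.

### 3.2 Online Least-Squares

The online Newton controller of Boffi et al. plays $u_t=Y(x_t,t)\hat\alpha_t$ with $\|\hat\alpha_t\|\le1$. Set its step size and regularizer to one. By their Proposition E.2 and Section 5.2, its cancellation errors $d_t=B(x^a_t,t)Y(x^a_t,t)(\hat\alpha_t-\alpha)$ satisfy
$$\mathbb E\sum_{t=0}^{T-1}\|d_t\|^2\le P_T:=8+9p\log(1+T). \tag{3.2}$$
This inequality requires no stability assumption.

## 4 Minimax Regret Bounds

Throughout, $C$ denotes an absolute constant that may change between occurrences. In all lower bounds, $T$ exceeds an absolute constant and $32\le p\le\sqrt T$. Put
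$$\tau:=9\,T^{2/p}\log_2^2T,\qquad \varepsilon:=\frac{T^{-10/p}}{1920\cdot9^5\,\log_2^{5/2}T}\sqrt{\frac pT}.$$
When $p\ge\log_2T$, we have $\tau=O(\log^2T)$ and $\varepsilon=\widetilde\Theta(\sqrt{p/T})$. Every plant we construct has a scalar input, a $C$-Lipschitz $f$, and state dimension at most $2\min\{p,\log_2T\}^2$. Proofs are in the appendix.

### 4.1 Exponentially Stable Systems

For a $(\rho,\gamma)$-E-$\delta$ISS plant, Corollary 5.8 of Boffi et al. reads
$$\mathsf{Regret}(T)\le\frac{6\gamma^2}{(1-\rho)^2}\sqrt{TP_T}.$$
Our first result shows that both powers of $1-\rho$ are needed.

**Theorem 4.1.** *If $1/T\le1-\rho\le1/\tau$, there is a $(\rho,C)$-E-$\delta$ISS plant with*
$$\mathsf R^\star(T)\ge\frac{T\varepsilon}{C(1-\rho)^2}.$$

For $p\ge\log_2T$, the two bounds differ by a factor $O(\log^3T)$.

### 4.2 Non-Exponentially Stable Systems

Sublinear regret does not require an exponential rate.

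**Proposition 4.2.** *Run the online Newton controller on a plant with state bound $B_x$.*

*(a) If the plant is $(\omega,\gamma)$-IGS, then $\mathsf{Regret}(T)\le2B_xT\,\omega^{-1}\big(\gamma\sqrt{P_T/T}\big)$.*

*(b) Suppose $\|\Delta_t\|\le\beta(\|\Delta_k\|,t-k)+\gamma(\max_{k\le j<t}\|d_j\|)$ for all $k<t$, for some functions $\beta$ of class $\mathcal{KL}$ and $\gamma$ of class $\mathcal K$. Then $\mathsf{Regret}(T)=o(T)$.*

Our main result is that no controller does substantially better than (a).

**Theorem 4.3.** *Let $\omega$ be a modulus with $\omega(\tau^4\varepsilon)\le\varepsilon$. There is an $(\omega,C)$-IGS plant with state bound $6$ and*
$$\mathsf R^\star(T)\ge\frac TC\min\{1,\omega^{-1}(\varepsilon)\}.$$

The hypothesis excludes only moduli that are nearly linear at the origin.

**Corollary 4.4.** *Fix $\gamma\ge C$ and $B_x\ge6$, and consider the class of $(\omega,\gamma)$-IGS plants with state bound $B_x$.*

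*(a) Suppose $\omega(r)=o(r/\log^8(1/r))$ as $r\to0$. For large $T$ and $\log_2T\le p\le\sqrt T$, the minimax regret is*
$$\widetilde\Theta\Big(T\,\omega^{-1}\big(\sqrt{p/T}\big)\Big).$$
*For $\omega=\omega_q$, this is $\widetilde\Theta(p^{1/(2q)}T^{1-1/(2q)})$.*

*(b) For $\omega=\omega_q$ and fixed $p>32q/(q-1)$, the minimax regret is $\widetilde\Omega(T^{1-1/(2q)-10/(pq)})$, already in state dimension at most $2p^2$.*

Part (b) shows that the exponent $1-1/(2q)$ cannot be lowered even if the constant may depend arbitrarily on $n$ and $p$.

### 4.3 Is Input-to-State Stability Enough?

Without any incremental assumption, a plant can remember one early mistake forever. Take the state $(v,o,z)\in\mathbb R^3$ and
$$f=\big(0,\ 0,\ \min\{|o|/2,\max\{|v|,|z|\}\}\big),$$
with $B=(1,0,0)^{\mathsf T}$, $Y=1$, $w_t=(0,\pm1,0)$ and $\alpha=\pm1$. For one of the two parameters, $|v_1|\ge1$ with probability at least $1/2$. On that event $z_t=1/2$ for all $t\ge2$, while the oracle has $z_t=0$.

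One could hope that excluding such traps is sufficient. The next result shows that it is not.

**Theorem 4.5.** *There is a plant with $\|f(x,t)\|\le\|x\|/2$ and memory $2\tau$ for which $\mathsf R^\star(T)\ge T/C$.*

This plant is exponentially input-to-state stable. For $p\ge\log_2T$, any two of its trajectories with the same forcing merge after $O(\log^2T)$ steps. The question in Section 5.4 of Boffi et al. thus has a negative answer even for such systems. Their positive result, Theorem G.10, also assumes smooth autonomous dynamics, small noise and persistent excitation.

The plant also has the strongly convex Lyapunov function $\|x\|^2$. Hence the hypotheses of their noiseless velocity gradient bound, Theorem 4.2, give no uniform sublinear guarantee under noise for any algorithm.

State dependence of the input channel is essential in Theorem 4.5.

**Proposition 4.6.** *Suppose $B$ and $Y$ depend only on $t$, and $f$ is $L$-Lipschitz with $L\ge2$. If the plant has integer memory $M$ and state bound $B_x$, then*
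$$\mathsf R^\star(T)\le CB_x^2M\sqrt{pT(M\log L+\log T)}.$$

## 5 Construction of the Hard Instances

Let $\ell$ be the largest power of two not exceeding $\min\{p,\log_2T\}$, so $\ell\ge32$. Let $m$ be the smallest prime with $m^\ell\ge4T$. By Bertrand's postulate, $m\le2(4T)^{1/\ell}\le9T^{2/p}$. We identify the field $\mathbb F=\mathbb Z/m\mathbb Z$ with $\{0,\dots,m-1\}$, and write $[\cdot]$ for rounding to the nearest integer.

Time is divided into *rounds* of $H:=\ell+(m-1)\ell^2+1$ steps. Time $t$ is step $i(t):=1+(t\bmod H)$ of its round. Rounds are grouped into $S:=\lfloor p/\ell\rfloor$ *epochs* of $N:=\lceil T/(SH)\rceil$ rounds each. Set
$$J:=10m^2\lceil\sqrt{NH}\rceil,\qquad\delta:=\frac1{4J},\qquad\kappa:=H\varepsilon,\qquad R:=4m^2H\kappa.$$
Here $\delta$ will be a lattice spacing, $\kappa$ the pulse height, and $R$ a bound on the plant's internal registers. For large $T$,
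$$\max\{8m,\,4\log_2T\}\le H\le m\ell^2\le\tau\le T^{1/9},\qquad \varepsilon\ge1/T,\qquad\tau^4\varepsilon\le1. \tag{5.1}$$
Since $T/p\le NH\le3\ell T/p$, we have $\frac1{160m^2}\sqrt{p/(\ell T)}\le\delta\le\frac1{40m^2}\sqrt{p/T}$. Substitution gives
$$\delta m^2\sqrt p\le1,\qquad12m^2\kappa\le\delta,\qquad R\le\frac{H^4\varepsilon}{16}\le\frac1{16},\qquad2R^2\le\kappa T^{-1/36}. \tag{5.2}$$

### 5.1 An Equality Test

In one step, a plant can multiply a coordinate of the unknown parameter by a gain of its choice, and the noise can add a mask. The next lemma uses only this operation to compare a *guess* $a$ with a *secret* $s$.

**Lemma 5.1.** *There are indices $j_1,\dots,j_H\in\{1,\dots,\ell\}$ and $\mathbb F$-valued maps $c_1,\dots,c_H,g,h$ with the following properties.*

*(i) For all $a,s\in\mathbb F^\ell$ and all masks $\xi\in\mathbb F^H$, the answers*
$$y_i=c_i(a,y_{<i})\,s_{j_i}+\xi_i,\qquad i=1,\dots,H,$$
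*satisfy $g(a,y_{<H})=h(s,\xi_{<H})+\mathbf 1\{a=s\}$.*

*(ii) For $i\le\ell$, $j_i=i$ and $c_i=0$. Also $c_H=0$.*

*(iii) The steps $\ell<i<H$ split into $\ell^2$ runs. For some exponents $k_i\ge0$, $h$ is a polynomial without constant term in the run sums $\sum_{i\in\mathrm{run}}\xi_is_{j_i}^{k_i}$.*

Call $(s,\xi)$ *valid* if $\xi_H=h(s,\xi_{<H})$. Validity does not involve the guess, so valid masks can be fixed before the controller acts. For a valid pair,
$$y_H=g(a,y_{<H})-\mathbf 1\{a=s\}. \tag{5.3}$$
If $\xi_{<H}$ is uniform, then so is $y_{<H}$. The answers then reveal $\mathbf 1\{a=s\}$ and nothing more.

### 5.2 The Environment

We need zero-mean noise that can carry a prescribed residue and is insensitive to small shifts.

**Lemma 5.2.** *There is a law $\nu$ on $\mathbb Z\cap(-2J,2J)$ with the following properties. Each residue class modulo $m$ has mass $1/m$. The conditional law $\nu_y$ on each class $y\in\mathbb F$ has mean zero. For every integer $d$,*
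$$\sum_k\Big(\sqrt{\nu(k+d)}-\sqrt{\nu(k)}\Big)^2\le\frac{3d^2}{J^2}.$$

The state is
$$x=(v,o,e,\sigma,z)\in\mathbb R^2\times\mathbb R\times\mathbb R\times\mathbb R^{\ell^2+2\ell+2}\times\mathbb R.$$
The input acts on $v$. The coordinate $o$ is pure noise of constant magnitude. The *recorder* $e$ lets $B$ follow the test, the *checker* $\sigma$ lets $f$ evaluate it, and the *output* $z$ turns failed tests into cost.

We draw the environment from a finite prior. Each epoch receives an independent uniform secret $s\in\mathbb F^\ell$. The parameter $\alpha$ is the concatenation of the secrets, padded with zeros and divided by $m\sqrt p$. Each round receives independent uniform masks $\xi_{<H}$, completed to a valid pair with the secret of its epoch.

Given these choices, the noise at step $i=i(t)$ is
$$w_t=\big(\delta(Z_t+\vartheta_t),\ \pm\tfrac12,\ 0,\ 0,\ 0\big),\qquad Z_t\sim\nu_{s_{j_i}}\otimes\nu_{\xi_i},\qquad\vartheta_t\sim\mathrm{Unif}\big[-\tfrac1{8m},\tfrac1{8m}\big]^2.$$
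The sign is uniform, and all draws are independent. In every fixed environment, the $w_t$ are therefore independent, have mean zero, and have norm at most one.

### 5.3 The Plant

Let the row vector $Y(t)$ select coordinate $j=j_{i(t)}$ of the current epoch's block of $\alpha$. Let
$$B(x,t)=\delta m\sqrt p\,\big(1,-c(x,t),0,\dots,0\big)^{\mathsf T},\qquad c(x,t)\in\{0,\dots,m-1\}.$$
By (5.2), $\|B\|\le1$. The $v$ and $o$ components of $f$ are zero. With $\bar u_t:=m\sqrt p\,u_t$ and $c=c(x_t,t)$, the *outcome* $V_t:=v_{t+1}/\delta$ is
$$V_t=(\bar u_t-s_j)\,(1,-c)+Z_t+\vartheta_t. \tag{5.4}$$

Define the guess of a round by $a_i:=[V^1_t]\bmod m$ at its steps $i\le\ell$. At every step, define the answer by $y_i:=[cV^1_t+V^2_t]\bmod m$. The input cancels in this combination:
$$\big|cV^1_t+V^2_t-(cZ^1_t+Z^2_t)\big|\le\tfrac18,\qquad\text{so}\qquad y_i=c\,s_{j_i}+\xi_i\ \text{ in }\mathbb F. \tag{5.5}$$
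The *ideal loop* is the process in which the gain at step $i$ is always $c_i(a,y_{<i})$. In it, the controller chooses the guess but cannot otherwise alter the test.

**The recorder.** We write $e^+,\sigma^+,z^+$ for the remaining components of $f(x,t)$. Set
$$e^+=\mathbf 1\{H\nmid t\}\,\big(e+\chi(v/\delta)\big)/Q.$$

**Lemma 5.3.** *There are an integer $Q\ge8$, a function $\chi$ and a Borel gain $c(x,t)$ with the following properties. The map $v\mapsto\chi(v/\delta)/Q$ is $\frac18$-Lipschitz, vanishes at zero, and takes values in $[0,R/2]$. For every controller, the actual and ideal loops agree through time $T$ with probability at least $7/8$.*

**The checker.** For $(\mathsf a,\mathsf r)\in\{0,\dots,m-1\}^2$, let $\psi_i(\mathsf a,\mathsf r)\in\mathbb Z^{\ell^2+2\ell+1}$ have the following entries, and zeros elsewhere:

- $\mathsf a$ and $\mathsf a^2$, in two coordinates reserved for the index $j_i$;
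- $\mathsf r\,\mathsf a^{k_i}\bmod m$, in a coordinate reserved for the run containing $i$, if $\ell<i<H$;
- $\mathsf r$, in the last coordinate, if $i=H$.

Let $\eta(V)$ be the sup-norm distance from $V$ to $\mathbb Z^2$, and define
$$\Psi_i(V):=\Big(\min\{1,2-4\eta(V)\}\,\psi_i([V]\bmod m),\ \ \big(8m\,\eta(V)-1\big)_+\Big).$$
The weight on $\psi_i$ vanishes wherever the rounding jumps, and $\|\psi_i\|\le m^2$. Hence $\Psi_i$ is $12m^2$-Lipschitz, $\|\Psi_i\|\le4m^2$, and $\Psi_i(0)=0$. The accepting set is
$$\mathcal A:=\Big\{\Big(\textstyle\sum_{i=1}^H\psi_i(s_{j_i},\xi_i),\ 0\Big):(s,\xi)\text{ valid}\Big\},$$
which contains zero. With $\hat\sigma:=\sigma+\kappa\Psi_{i(t-1)}(v/\delta)$, set
$$\sigma^+=\mathbf 1\{H\nmid t\}\,\Pi(\hat\sigma),\qquad\pi(x,t):=\mathbf 1\{H\mid t\}\min\{\kappa,\operatorname{dist}(\hat\sigma,\kappa\mathcal A)\}.$$
Here $\Pi$ is the projection onto the centered ball of radius $\min\{R,|o|/8\}$. We call $\pi$ the *pulse*.

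**The output.** Finally, $z^+=F_t(z,o,\pi(x,t))$ for a map with $F_t(0,0,0)=0$, so that $f(0,t)=0$. The three lower bounds differ only in the choice of $F_t$.

### 5.4 Properties of the Construction

The first two lemmas say that wrong guesses are penalized and that right guesses are hard to find.

**Lemma 5.4.** *All pulses of the oracle are zero. In the ideal loop, every round with $a\ne s$ ends with a pulse equal to $\kappa$.*

**Lemma 5.5.** *In the ideal loop, for any controller and any epoch, the probability under the prior that some guess equals the secret is at most $1/2$.*

The last lemma says that the test does not amplify perturbations. Let $t'$ be the largest multiple of $H$ strictly below $t$, and put $I_t:=\{k\ge0:t'<k\le t\}$.

**Lemma 5.6.** *For every pair of trajectories as in Section 3.1, the differences in $v,o,e,\sigma$ and $\pi$ at time $t$ are each at most $3\sum_{k\in I_t}b_k$. Suppose further that $0<1-\rho\le1/H$ and*
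$$|F_t(z,o,\pi)-F_t(z',o',\pi')|\le\rho|z-z'|+|o-o'|+|\pi-\pi'|. \tag{5.6}$$
*Then the plant is $(\rho,C)$-E-$\delta$ISS.*

## 6 Conclusion and Future Work

In the regimes studied here, the reduction from control regret to prediction error loses only logarithmic factors in the worst case. Better guarantees therefore require additional assumptions.

Our instances indicate which assumptions might help. Each plant depends on the horizon, $f$ is time-varying and not smooth, and $B$ is discontinuous in the state. The noise laws are unknown, vary in time, and depend on $\alpha$. The assumptions of Boffi et al. allow all of this. We leave open the minimax rates for Lipschitz $B$, for identically distributed noise, and for small fixed $p$. We have not optimized constants or logarithmic factors.

## A Omitted Proofs for the Construction

### Proof of Lemma 5.1

A *scheme* for a function $E(a,s)$ is a sequence of queries $y_i=c_is_{j_i}+\xi_i$ with fixed indices. It takes a multiplier $\mu\in\mathbb F$, chooses each $c_i$ from $(\mu,a,y_{<i})$, and guarantees
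$$g(\mu,a,y)=h(s,\xi)+\mu E(a,s)\qquad\text{for all }\mu,a,s,\xi.$$
The map $h$ may depend on neither $\mu$ nor $a$.

*One coordinate.* By Fermat's little theorem,
$$\mathbf 1\{a_j=s_j\}=1-(s_j-a_j)^{m-1}=\sum_{i=0}^{m-1}r_is_j^{m-1-i},$$
where the coefficients $r_i$ depend only on $a_j$. Put $y_0=0$, and query index $j$ with $c_i=y_{i-1}+\mu r_{i-1}$ for $i=1,\dots,m-1$. Unrolling gives
$$y_{m-1}+\mu r_{m-1}=\sum_{i=1}^{m-1}\xi_is_j^{m-1-i}+\mu\mathbf 1\{a_j=s_j\}.$$
These $m-1$ queries form one run.

*Products.* Given schemes for $E_1$ and $E_2$, make four calls in the following order, with multipliers $\mu,\ 1,\ \mu g_2,\ g_1$:
$$g_1=h_1+\mu E_1,\qquad g_2=h_2+E_2,\qquad g_3=h_3+\mu g_2E_1,\qquad g_4=h_4+g_1E_2.$$
Each multiplier is known when its call begins. Expanding $h_1h_2=(g_1-\mu E_1)(g_2-E_2)$ yields
$$g_3+g_4-g_1g_2=(h_3+h_4-h_1h_2)+\mu E_1E_2.$$
This is a scheme for $E_1E_2$.

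After $\log_2\ell$ levels of products, we have a scheme for $\mathbf 1\{a=s\}$ with $4^{\log_2\ell}=\ell^2$ runs. Its map $h$ has the form (iii). Take $\mu=1$, prepend $\ell$ queries with $c_i=0$ and $j_i=i$, and append one with $c_H=0$ and $j_H=1$. ∎

### Proof of Lemma 5.2

Let $X$ have law $\varphi(k)\propto(J-|k|)_+^2$ on $\mathbb Z$. Let $U,U'$ be uniform on $\{0,\dots,J-1\}$, with all three variables independent. Let $\nu$ be the law of $Z=X+U-U'$.

Since $m$ divides $J$, the residue $Z\bmod m$ is uniform. It is also independent of each of $X$, $U$ and $U'$ taken singly. Therefore $\mathbb E[Z\mid Z\bmod m]=\mathbb EX+\mathbb EU-\mathbb EU'=0$.

The normalizing constant of $\varphi$ is $(2J^3+J)/3$. A unit shift therefore moves $\sqrt\varphi$ by squared Euclidean distance $6J/(2J^3+J)\le3/J^2$. The triangle inequality gives $3d^2/J^2$ for a shift by $d$. Adding independent noise cannot increase Hellinger distance, so the bound also holds for $\nu$. ∎

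### Proof of Lemma 5.3

Partition $\mathbb R^2$ into squares by the grid of spacing $\theta=1/(4m)$ through the origin. Label the squares modulo $m\mathbb Z^2$ by $0,\dots,16m^4-1$. Define
$$\chi(V):=\operatorname{label}(V)\cdot\min\{1,\ 32T\operatorname{dist}(V,\text{grid lines})/\theta\}.$$
This function is bounded and Lipschitz, and $\chi(0)=0$. Any sufficiently large integer $Q>16m^4$ gives the stated bounds.

Call an outcome *good* if its distance from the grid lines is at least $\theta/(32T)$. Because of $\vartheta_t$, each outcome is conditionally uniform modulo $\theta\mathbb Z^2$. It is thus good with probability at least $1-1/(8T)$, and the first $T$ outcomes are all good with probability at least $7/8$.

On that event, $x_t$ determines the labels of all earlier outcomes of the current round. The latest is the label of $v_t/\delta$, and the others are the base-$Q$ digits of $e_t$.

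A label determines $[V^1]\bmod m$, since half-integers lie on the grid. Given the gain $c$, it also determines $cV^1+V^2$ modulo $m$ to within $1/8$, and hence the answer by (5.5). Proceeding through the round, the labels determine the ideal gain. Let $c(x,t)$ be the result of this decoding, and zero where the decoding is undefined. By induction on $t$, the two loops agree on the good event. ∎

### Proof of Lemma 5.4

For $t\ge1$ we have $|o_t|=1/2$, so the projection radius is $R$. The partial sums within a round have norm at most $4m^2H\kappa=R$, so the projection is inactive. Index the outcomes of a round by their step. The pulse at its end is then
$$\kappa\min\{1,\operatorname{dist}(\Sigma,\mathcal A)\},\qquad\Sigma:=\sum_{i=1}^H\Psi_i(V_i).$$

For the oracle, $V_i=Z_i+\vartheta_i$. Thus $\eta(V_i)\le1/(8m)$ and $[V_i]\equiv(s_{j_i},\xi_i)$, which gives $\Sigma\in\mathcal A$.

Now consider the ideal loop, and suppose $\operatorname{dist}(\Sigma,\mathcal A)<1$. We show that $a=s$.

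The last coordinate of $\Sigma$ is a sum of nonnegative terms and is less than one. Hence $\eta(V_i)<1/(4m)$ for every $i$, and all weights in $\Psi_i$ equal one. Put $(\mathsf a_i,\mathsf r_i):=[V_i]\bmod m$. Integer vectors at distance less than one coincide, so
$$\sum_i\psi_i(\mathsf a_i,\mathsf r_i)=\sum_i\psi_i(s'_{j_i},\xi'_i)\qquad\text{for some valid }(s',\xi').$$

The two coordinates reserved for $j$ give $\sum_{i:j_i=j}(\mathsf a_i-s'_j)^2=0$. So $\mathsf a_i=s'_{j_i}$ for all $i$, and the first $\ell$ steps show that $s'=a$. The remaining coordinates show that $(a,\mathsf r)$ has the same run sums and last mask as $(a,\xi')$. By Lemma 5.1(iii), the pair $(a,\mathsf r)$ is valid.

The integer $c_i[V^1_i]+[V^2_i]$ lies within $1/4$ of $c_iV^1_i+V^2_i$. Therefore $y_i=c_ia_{j_i}+\mathsf r_i$ in $\mathbb F$. The observed answers are thus exactly those that the valid pair $(a,\mathsf r)$ produces for the guess $a$. By (5.3), $y_H=g(a,y_{<H})-1$.

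By (5.5), the same answers are produced by the true valid pair $(s,\xi)$. Applying (5.3) to that pair gives $\mathbf 1\{a=s\}=1$. ∎

### Proof of Lemma 5.5

Condition on the controller's random seed and on everything before the epoch. The secret remains uniform. If the epoch extends past $T$, extend the controller arbitrarily.

With $j=j_{i(t)}$ and $c$ the current gain, put $O_t:=Z_t-s_j(1,-c)$. By (5.4),
$$V_t=\bar u_t(1,-c)+O_t+\vartheta_t.$$
All states, inputs, gains, guesses and answers are therefore causal functions of the sequence $(O_t,\vartheta_t,o_{t+1})$, and these functions do not involve $s$.

Let $\mathbb P_s$ be the law of this sequence given $s$, with the masks averaged out. Given the past, $O^1_t,O^2_t,\vartheta_t,o_{t+1}$ are independent, and the last two have fixed laws. The others are distributed as follows:

- $O^1_t$ has mass $m\nu(k+s_j)$ at each $k\in m\mathbb Z$.
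- If $i(t)<H$, the mask is fresh and uniform, so $O^2_t$ has mass $\nu(k-cs_j)$ at each $k\in\mathbb Z$.
- If $i(t)=H$, then $O^2_t\sim\nu_y$ with $y=g(a,y_{<H})-\mathbf 1\{a=s\}$, by (5.3).

Define $\mathbb P'_s$ by the same conditional laws with the indicator deleted. Let $\mathcal E_s$ be the event that some guess in the epoch equals $s$. The two families of conditional laws agree until such a guess has been made, so $\mathbb P_s(\mathcal E_s)=\mathbb P'_s(\mathcal E_s)$.

We compare $\mathbb P'_s$ with $\mathbb P'_0$. By Lemma 5.2, their conditional laws at any history have Hellinger affinity at least
$$1-\frac12\Big(\frac{3m^3}{J^2}+\frac{3m^4}{J^2}\Big)\ge1-\frac{0.03}{NH}.$$
Integrating out the $NH$ steps in reverse order shows that the joint affinity is at least $0.97$. The total variation distance is then at most $\sqrt{1-0.97^2}<1/4$.

The epoch contains $N$ guesses, so $\sum_s\mathbb P'_0(\mathcal E_s)\le N\le T$. Consequently
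$$m^{-\ell}\sum_s\mathbb P_s(\mathcal E_s)\le\frac T{m^\ell}+\frac14\le\frac12.\qquad∎$$

### Proof of Lemma 5.6

Write $\Delta v_t,\Delta o_t,\dots$ for the differences of components. The first two have norm at most $b_t$. By (5.2), $v\mapsto\kappa\Psi_i(v/\delta)$ is $1$-Lipschitz. Hence $D_t:=\|\Delta\sigma_t\|+b_t$ bounds both $\|\Delta\hat\sigma_t\|$ and $|\Delta\pi_t|$.

Projection onto a centered ball is $1$-Lipschitz in the point and in the radius. Therefore
$$D_{t+1}\le\mathbf 1\{H\nmid t\}\big(D_t+b_t/8\big)+2b_{t+1},\qquad D_0\le2b_0.$$
Similarly,
$$|\Delta e_{t+1}|\le\mathbf 1\{H\nmid t\}\big(|\Delta e_t|+b_t\big)/8+b_{t+1}. \tag{A.1}$$
Unrolling both recursions to the last reset proves the first claim.

Under (5.6),
$$|\Delta z_{t+1}|\le\rho|\Delta z_t|+b_t+|\Delta\pi_t|+b_{t+1}.$$
Pulses occur only at multiples of $H$, and the corresponding sets $I_t$ are disjoint. Each $b_k$ therefore enters this recursion with total coefficient at most five, within $H$ steps of time $k$. Since $\rho^{-H}\le4$, we get $|\Delta z_t|\le20\sum_{k\le t}\rho^{t-k}b_k$. By the first claim, the other components obey the same bound. ∎

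## B Omitted Proofs for Lower Bounds

Fix any controller. Expectations now include the prior, and it suffices to bound the averaged regret from below. Write $\pi_t:=\pi(x^a_t,t)$. By Lemmas 5.3–5.5,
$$\Pr(\pi_t=\kappa)\ge\tfrac12-\tfrac18\ge\tfrac14\qquad\text{for every positive multiple }t\le T\text{ of }H. \tag{B.1}$$

In each fixed environment, $w_t$ has mean zero and is independent of the past. Thus $\mathbb E\|v^a_t\|^2\ge\mathbb E\|v^c_t\|^2$. Also $o^a_t=o^c_t$, and both $|e^c_t|$ and $\|\sigma^c_t\|$ are at most $R$. By (5.2),
$$\mathsf{Regret}(T)\ge\mathbb E\sum_{t<T}\big((z^a_t)^2-(z^c_t)^2\big)-\kappa T^{35/36}. \tag{B.2}$$

Next, for $1/T\le1-\rho\le1/H$, put $G_t:=\sum_{k<t}\rho^{t-1-k}\pi_k$. We claim that
$$G_t\le\frac{2\varepsilon}{1-\rho}\ \text{ for all }t,\qquad\mathbb EG_t\ge\frac{\varepsilon}{C(1-\rho)}\ \text{ for }T/2\le t<T. \tag{B.3}$$
The first bound follows from $G_t\le\kappa/(1-\rho^H)$ and $1-\rho^H\ge H(1-\rho)/2$. For the second, compare each $k\in[H,t)$ with the largest multiple of $H$ not exceeding it. With (B.1), this gives
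$$\mathbb EG_t\ge\frac\kappa4\cdot\frac{\rho^H}H\cdot\frac{1-\rho^{t-H}}{1-\rho}.$$
Here $\rho^H\ge1/4$ and $\rho^{t-H}\le e^{-1/4}$, which proves the claim.

### Proof of Theorem 4.1

Take $F_t=\rho z+|o|+\pi$. By Lemma 5.6, the plant is $(\rho,C)$-E-$\delta$ISS. For $t\ge1$,
$$z^c_t=\frac{1-\rho^{t-1}}{2(1-\rho)},\qquad z^a_t=z^c_t+G_t.$$
Each summand in (B.2) is at least $2z^c_tG_t\ge0$. By (B.3), the times $t\ge T/2$ contribute at least $T\varepsilon/(C(1-\rho)^2)$. Since $\kappa=H\varepsilon\le\varepsilon/(1-\rho)^2$, the last term of (B.2) is absorbed for large $T$. ∎

### A Bounded Output Stage

The remaining two theorems use a level $\bar r\in(0,1]$, gains $\lambda_t\in[0,2]$, and
$$F_t(z,o,\pi)=\min\Big\{\frac{|o|}4,\ \frac1{16}+\operatorname{clip}_{[0,\bar r/16]}\Big(\lambda_t\big(z-\tfrac1{16}\big)+\pi\Big)\Big\}. \tag{B.4}$$
With this choice,
$$\|f(x,t)\|\le\frac{|e|+\|v\|+3|o|}8\le\frac{\|x\|}2,$$
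so the plant has state bound $6$.

For $t\ge2$, the oracle has $z^c_t=1/16$. The excess $\zeta_t:=z^a_t-1/16$ satisfies
$$\zeta_2=0,\qquad\zeta_{t+1}=\min\{\bar r/16,\ \lambda_t\zeta_t+\pi_t\}.$$
By (B.2),
$$\mathsf{Regret}(T)\ge\frac18\sum_{t=2}^{T-1}\mathbb E\zeta_t-\kappa T^{35/36}. \tag{B.5}$$

### Proof of Theorem 4.3

Put $\bar r:=\min\{1,\omega^{-1}(\varepsilon)\}$, and use (B.4) with $\lambda_t=\rho:=1-\varepsilon/\bar r$. The hypothesis and (5.1) give $\bar r\ge H^4\varepsilon$. Hence $1/T\le1-\rho\le1/H$, $R\le\bar r/16$ and $\kappa\le\bar r$.

*Stability.* Summing the E-$\delta$ISS bound of Lemma 5.6 gives
$$(1-\rho)\sum_{k\le t}\|\Delta_k\|\le C\sum_{k\le t}b_k. \tag{B.6}$$
The projection and the clipping give, with $b_{-1}:=0$,
$$\|\Delta\sigma_k\|\le2R+b_k,\qquad|\Delta z_k|\le\bar r/16+b_{k-1}+b_k.$$
Hence $\|\Delta_k\|\le A_k+\bar r/2$, where $A_k:=4b_k+b_{k-1}+|\Delta e_k|$. By (A.1), $\sum_{k\le t}A_k\le C\sum_{k\le t}b_k$.

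If $\|\Delta_k\|\le\bar r$, convexity and $\omega(\bar r)\le\varepsilon$ give $\omega(\|\Delta_k\|)\le(1-\rho)\|\Delta_k\|$. Otherwise $\omega(\|\Delta_k\|)\le\|\Delta_k\|\le2A_k$. Summing over $k$ and using (B.6) shows that the plant is $(\omega,C)$-IGS.

*Regret.* By (B.3), $G_t/32\le\bar r/16$ for all $t$. Induction then gives $\zeta_t\ge G_t/32$. Thus $\mathbb E\zeta_t\ge\bar r/C$ for $T/2\le t<T$. Since $\kappa\le\bar r$, inequality (B.5) yields $\mathsf{Regret}(T)\ge T\bar r/C$ for large $T$. ∎

### Proof of Corollary 4.4

For (a), we have $\tau^4=O(\log^8T)$ and $\tau^4\varepsilon\le T^{-1/5}$ for large $T$. The assumption on $\omega$ then gives $\omega(\tau^4\varepsilon)\le\varepsilon$, so Theorem 4.3 applies. Concavity gives $\omega^{-1}(Kr)\le K\omega^{-1}(r)$ for $K\ge1$. The lower bound and Proposition 4.2(a) are therefore both within logarithmic factors of $T\omega^{-1}(\sqrt{p/T})$.

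For (b), the hypothesis of Theorem 4.3 follows from $\tau^4\le\varepsilon^{-(q-1)/q}$. This holds for large $T$, because $\varepsilon\le T^{-1/4}$ and $8/p<(q-1)/(4q)$. Finally, $\omega_q^{-1}(\varepsilon)\ge\varepsilon^{1/q}$. ∎

### Proof of Theorem 4.5

Use (B.4) with $\bar r=1$ and $\lambda_t=2\cdot\mathbf 1\{H\nmid t\}$. The output then discards its previous value at each multiple $t'$ of $H$. By Lemma 5.6, the pulse at $t'$ is unaffected by perturbations outside $I_{t'}$. The plant therefore has memory $2H\le2\tau$.

Let $k$ be a positive multiple of $H$ with $k+H<T$. If $\pi_k=\kappa$, then
$$\zeta_{k+1+j}=\min\{1/16,\ 2^j\kappa\},\qquad0\le j<H.$$
Since $\kappa\ge1/T$ and $H\ge4\log_2T$, at least half of these values equal $1/16$. By (B.1), $\sum_t\mathbb E\zeta_t\ge T/C$. The claim follows from (B.5). ∎

## C Omitted Proofs for Upper Bounds

### Proof of Proposition 4.2

Couple the controller and the oracle through the same noise. Since $\|d_t\|\le2$, both trajectories obey the state bound. Hence $\mathsf{Regret}(T)\le2B_x\sum_{t<T}\mathbb E\|\Delta_t\|$.

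For (a), Jensen's inequality, Definition 3.2, Cauchy–Schwarz and (3.2) give
$$\omega\Big(\frac1T\sum_{t<T}\mathbb E\|\Delta_t\|\Big)\le\frac\gamma T\sum_{t<T}\mathbb E\|d_t\|\le\gamma\sqrt{P_T/T}.$$

For (b), fix an integer $k\ge1$ and $r>0$. By (3.2), the expected number of times with $\|d_t\|>r$ is at most $P_T/r^2$. Outside a set of times of expected size at most $k(1+P_T/r^2)=o(T)$, we therefore have $\|\Delta_t\|\le\beta(2B_x,k)+\gamma(r)$. Let $T\to\infty$, then $k\to\infty$ and $r\to0$. ∎

### Proof of Proposition 4.6

Take an $L^{-M}/T$-net of the unit ball of $\mathbb R^p$, with $K\le(3TL^M)^p$ points. For a net point $\alpha'$, let $x_t(\alpha')$ be the trajectory under $u_t=Y(t)\alpha'$. The controller observes $B(t)Y(t)\alpha-w_t$, so it can compute all these trajectories. They do not depend on its actions. For the net point nearest to $\alpha$, the memory and Lipschitz assumptions give
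$$\|x_t(\alpha')-x^c_t\|\le\sum_{k<M}L^k\|\alpha'-\alpha\|\le1/T.$$

We use the shrinking dartboard algorithm of Geulen et al. (2010). For $K$ experts with oblivious losses in $[0,1]$, its expected regret and its expected number of switches are both $O(\sqrt{T\log K})$. Run it on the losses $\|x_{t+1}(\alpha')\|^2/B_x^2$. After $M$ steps without a switch, the actual state equals that of the current expert. Each switch thus costs at most $MB_x^2$, and the total regret is $O(B_x^2M\sqrt{T\log K})$. ∎
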